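# Recovering robust solutions of uncertain linear programs from the dual: an elementary proof under the Slater condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorissen, Ben-Tal, Blanc and den Hertog (2014) showed that a robust linear program with nonempty compact convex uncertainty regions can be solved through a convex form of its optimistic dual. If that dual is bounded and satisfies the Slater condition, then a KKT vector exists and is an optimal robust solution. We give a short elementary proof, in which the KKT vector is built one multiplier at a time. The proof invokes no duality theorem, theorem of the alternative or separation theorem, and it does not need the equivalence between the optimistic dual and its convex form. Affine constraints may be active at the Slater point, and the uncertainty regions may be unbounded.

## 1 Introduction

In Robust Optimization, a decision must remain feasible for every value of the data in a prescribed region. Beck and Ben-Tal (2009) observed that the dual of such a problem is optimistic: it may choose the data to its own advantage. Gorissen et al. (2014) made the optimistic dual of a linear program convex by a substitution of Dantzig (1963). Their main result, Theorem 1, identifies a KKT vector of this convex problem with an optimal robust solution, assuming boundedness and the Slater condition. Gorissen and den Hertog (2015) extended the approach to nonlinear constraints. Zhen et al. (2025) developed a general theory that also admits unbounded uncertainty regions.

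These works rest on strong duality for convex programs. The proof of Gorissen et al. (2014) uses a lemma showing that the substitution can be reversed, and it takes both the existence and the optimality of a KKT vector from Rockafellar (1970). Existence is the difficult part, especially when affine constraints are active at the Slater point, as they are in the newsvendor example of that paper.

This note proves the whole theorem, existence included, by one short induction and two direct estimates. Section 2 contains the proof. Section 3 checks that the usual forms of the Slater condition are covered. Section 4 compares the proof with earlier ones and credits its ingredients.

## 2 A direct method for recovering the robust solution

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone with dual cone $\mathcal K^*$, and let $I$ and $K$ be finite index sets. For closed proper convex functions $f_{ik}$, put
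$$\mathcal U_i=\{a: f_{ik}(a)\le 0\ \ \forall k\in K\}.$$
Throughout, each $\mathcal U_i$ is nonempty, as is tacitly assumed by Gorissen et al. (2014). The robust problem is
$$\text{(R-LCP)}\qquad \max_{x\in\mathcal K}\ \{c^\top x:\ a_i^\top x\le b_i\quad\forall a_i\in\mathcal U_i,\ \forall i\in I\},\tag{1}$$
and the convex form of its optimistic dual is
$$\text{(COD-LCP)}\qquad \inf_{y\ge 0,\ v}\ b^\top y$$
$$\text{s.t.}\quad \sum_{i\in I}v_i-c\in\mathcal K^*,\tag{2}$$
$$y_if_{ik}(v_i/y_i)\le 0\qquad\forall i\in I,\ \forall k\in K.\tag{3}$$
The left-hand side of (3) is the usual convex perspective of $f_{ik}$, which at $y_i=0$ is the recession function $f_{ik}^\infty(v_i)$.

Let $d$ be the optimal value of (COD-LCP), and let $Z$ be the set of pairs $(y,v)$ that satisfy $y\ge0$ and (3). For $(y,v)\in Z$, $a_i\in\mathcal U_i$ and $t>0$ we have
$$\frac{v_i+ta_i}{y_i+t}\in\mathcal U_i.\tag{4}$$
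If $y_i>0$, this point is a convex combination of $v_i/y_i$ and $a_i$. If $y_i=0$, then $f_{ik}(a_i+v_i/t)\le f_{ik}(a_i)+f_{ik}^\infty(v_i)/t\le0$.

The Lagrangian for constraint (2) is
$$L(y,v,x)=b^\top y+x^\top\Big(c-\sum_{i\in I}v_i\Big).$$
For $x\in\mathcal K$ we have $L\le b^\top y$ at every feasible $(y,v)$, so
$$\inf_{(y,v)\in Z}L(y,v,x)\le d.\tag{5}$$
When $d$ is finite, a *KKT vector of* (2) is an $x\in\mathcal K$ for which (5) holds with equality.

Write $s=\sum_iv_i-c$ for the slack in (2). We use the *Slater condition* in the following weak form, which asks for no strictness in the affine constraints:

> $Z\times\mathcal K^*=W\cap P$, where $W$ is convex, $P$ is a polyhedron, and some feasible $(y,v,s)$ lies in $\operatorname{ri}W$.

Here $z\in\operatorname{ri}W$ means that $W$ contains a ball around $z$ within the affine hull of $W$. In that case $[z,p)\subseteq\operatorname{ri}W$ for every $p\in W$, as one sees by shrinking the ball towards $p$. Also $z\in\operatorname{ri}(W\cap H)$ for every hyperplane $H$ through $z$, as one sees by cutting the ball with $H$.

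The following lemma supplies the multipliers.

**Lemma 1** *Let $W\subseteq\mathbb R^N$ be convex and let $\ell,h_1,\dots,h_m$ be affine functions. Assume that the inequalities $h_1\le0,\dots,h_m\le0$ have a solution $\bar w\in\operatorname{ri}W$, and that $\ell\ge0$ at all their solutions in $W$. Then there are $\lambda_1,\dots,\lambda_m\ge0$ such that $\ell+\sum_j\lambda_jh_j\ge0$ on $W$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Write $h=h_m$. If the first $m-1$ inequalities already force $\ell\ge0$ within $W$, take $\lambda_m=0$ and apply the induction hypothesis. Otherwise some $p\in W$ satisfies them and has $\ell(p)<0$, and therefore $h(p)>0$.

The segment $[\bar w,p)$ contains a point $z$ with $h(z)=0$. This point satisfies the first $m-1$ inequalities and lies in $\operatorname{ri}W$, hence in the relative interior of $W_0=W\cap\{h=0\}$. The induction hypothesis for $W_0$ gives $\lambda_1,\dots,\lambda_{m-1}\ge0$ with
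$$F:=\ell+\sum_{j<m}\lambda_jh_j\ge0\quad\text{on }W_0.$$

If $u,w\in W$ and $h(u)>0>h(w)$, then the point $\frac{h(u)w-h(w)u}{h(u)-h(w)}$ lies in $W_0$. The inequality $F\ge0$ at this point reads
$$-\frac{F(u)}{h(u)}\le-\frac{F(w)}{h(w)}.\tag{6}$$
Points of both kinds exist: take $u=p$ and $w=z+\varepsilon(z-p)$ with $\varepsilon>0$ small. So the supremum $\lambda_m$ of the left-hand side over $u$ is finite and lies between the two sides of (6) for all $u$ and $w$. This says that $F+\lambda_mh\ge0$ on $W\setminus W_0$, and hence on all of $W$. Finally, $\lambda_m>0$ because $F(p)\le\ell(p)<0$. ■

**Theorem 1** *Assume that the regions $\mathcal U_i$ are nonempty and that (COD-LCP) has a finite optimal value $d$. Then every KKT vector of* (2) *is an optimal solution of (R-LCP), with objective value $d$. If the Slater condition also holds, then a KKT vector exists, and the KKT vectors are exactly the optimal solutions of (R-LCP).*

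**Proof.** First, let $x$ be feasible for (R-LCP) and let $(y,v)\in Z$. By (4), $(v_i+ta_i)^\top x\le(y_i+t)b_i$, and letting $t\downarrow0$ gives $v_i^\top x\le y_ib_i$. Summing over $i$ and using (5), we obtain
$$c^\top x\le\inf_{(y,v)\in Z}L(y,v,x)\le d.\tag{7}$$

Second, let $x$ be a KKT vector. For any $y>0$ and $a_i\in\mathcal U_i$, the choice $v_i=y_ia_i$ gives a point of $Z$, so
$$c^\top x+\sum_{i\in I}y_i(b_i-a_i^\top x)\ge d.$$
Letting one $y_i\to\infty$ shows that $a_i^\top x\le b_i$, so $x$ is feasible for (R-LCP). Letting $y\downarrow0$ shows that $c^\top x\ge d$. By (7), $x$ is optimal and has value $d$.

Third, assume the Slater condition. Apply Lemma 1 to $W$ and $\ell=b^\top y-d$, with the inequalities that define $P$ and the $2n$ inequalities $\pm(c+s-\sum_iv_i)\le0$. Let $x$ be the multiplier vector of the plus group minus that of the minus group. The terms coming from $P$ are nonpositive on $W\cap P$, so
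$$L(y,v,x)+s^\top x\ge d\qquad\forall (y,v)\in Z,\ \forall s\in\mathcal K^*.$$
Scaling $s$ shows that $s^\top x\ge0$ for all $s\in\mathcal K^*$, that is, $x\in\mathcal K^{**}=\mathcal K$. Taking $s=0$ then shows that $x$ is a KKT vector. Hence (R-LCP) has optimal value $d$, and by (7) each of its optimal solutions is a KKT vector. ■

For completeness, we recall why $\mathcal K^{**}\subseteq\mathcal K$. Let $q$ be the point of $\mathcal K$ nearest to $x\in\mathcal K^{**}$, and put $s=q-x$. Then $s^\top(u-q)\ge0$ for all $u\in\mathcal K$. Taking $u\in q+\mathcal K$ gives $s\in\mathcal K^*$, and taking $u=0$ gives $0\le s^\top x\le-\|s\|^2$. So $x=q$.

Gorissen et al. (2014) write the value of the perspective at $y_i=0$ as $\lim_{\varepsilon\downarrow0}\varepsilon f_{ik}(v_i/\varepsilon)$, which can differ from the recession function (Zhen et al. 2025, Example 1). The proof also applies with that definition. To obtain (4) at $y_i=0$, use the closedness of $f_{ik}$ and let $\varepsilon\downarrow0$ in
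$$(t+\varepsilon)f_{ik}\Big(\frac{v_i+ta_i}{t+\varepsilon}\Big)\le\varepsilon f_{ik}(v_i/\varepsilon)+tf_{ik}(a_i).$$

## 3 Forms of the Slater condition

Gorissen et al. (2014) do not spell out the Slater condition. Both usual forms imply the one used above.

1. The *refined* form is that of Rockafellar (1970, Theorem 28.2), which their proof cites. It asks for a feasible point that lies in the relative interior of the common domain of the non-affine constraints (3) and satisfies them strictly. For the conic constraint it asks that $s\in\operatorname{ri}\mathcal K^*$, with polyhedral factors of $\mathcal K^*$ exempt. Let $P$ collect the affine constraints, including those factors, and let $W$ collect the rest. A finite convex function on a convex set is continuous on its relative interior, so the strict inequalities persist in a relative neighbourhood of the point. Thus the point lies in $\operatorname{ri}W$.

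2. The *strict* form asks for a feasible point with strict inequalities and $s\in\operatorname{int}\mathcal K^*$. Take $W=Z\times\mathcal K^*$ and let $P$ be the whole space. Moving $(y,v)$ slightly towards a point of $\operatorname{ri}Z$ keeps its slack in $\operatorname{int}\mathcal K^*$ and gives a feasible point in $\operatorname{ri}W$.

## 4 Comparison with earlier proofs

The substitution $v_i=y_ia_i$ in the Lagrangian is taken from Gorissen et al. (2014). They need it to be reversible, which is the purpose of their Lemma 1 and the place where they use bounded regions. Here it only produces test points with $y>0$, so that lemma and that assumption drop out. Duality for unbounded regions was already obtained by Zhen et al. (2025), by means of conjugate functions.

The larger saving is in the existence of the KKT vector. The original proof cites Theorem 28.2 of Rockafellar (1970). That theorem is derived from a theorem of the alternative (Theorem 21.2), which is derived from polyhedral separation (Theorem 20.2), which in turn needs ordinary separation and the theory of polyhedra. The induction in Lemma 1 replaces this whole chain. Inequality (7) replaces the further appeal to Corollary 28.4.1.

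Linear semi-infinite programming offers another short route, through a supporting hyperplane of the moment cone (Goberna and López 1998). It requires $c$ to lie in the relative interior of the convex cone generated by the $\mathcal U_i$ and $-\mathcal K^*$, and so it does not give the full theorem. For example, take $\mathcal K=\mathbb R^2$, $c=(1,0)$ and a single constraint with
$$b=1,\qquad \mathcal U=\{a:\|a\|^2\le1,\ a_2\ge0\}.$$
The generated cone is the upper half-plane, and $c$ lies on its boundary. Nevertheless $y=2$, $v=c$ is a refined Slater point, and Theorem 1 applies. Here $d=1$, and the KKT vectors are the points $(1,t)$ with $t\le0$.

The statement of Lemma 1 is known, being a special case of Rockafellar's Theorem 21.2, and its proof combines two classical ideas. The first is induction on the number of inequalities, in which the last one is either discarded or turned into an equation. It appears in algebraic proofs of the Farkas lemma (Gale 1960, Bartl 2012). The second is the choice of a number between two families of quotients, as in (6). This is the one-dimensional extension step of the Hahn–Banach theorem (Helly 1912), or equivalently one step of Fourier–Motzkin elimination. Basu et al. (2015) use such elimination to prove Slater's theorem for strictly satisfied inequalities.

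What joins the two ideas here is the point $p$, which witnesses that the last inequality cannot be discarded. It carries the Slater point into the hyperplane, provides points on both sides of that hyperplane, and makes the new multiplier positive. Active and inactive affine constraints are therefore handled by a single argument.
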